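\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Cfb}{C_{\mathrm{fb}}}
\newcommand{\pb}{\bar p}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Bounded Backoff for Variable-Length Codes with Termination on Indecomposable Finite-State Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a memoryless channel of capacity $C$, zero-error variable-length feedback codes with termination (VLFT) carry at least $\ell C-O(1)$ nats at expected latency $\ell$. Chen, Williamson and Wesel studied such codes with codewords of finite length $N$ and one decoding attempt every $I$ symbols, and gave the bound $\ell C-O(I)$. This paper removes the assumption that the channel is memoryless. On every indecomposable finite-state channel with finite alphabets and $C>0$, with the state hidden from both terminals, codes that use feedback only to stop achieve $\ell C-CI/2-2\log I-O(1)$ once $N-\ell$ exceeds a constant times $\sqrt{\ell\log\ell}$. No code of this kind exceeds $\ell C+(\frac12+o(1))\log\ell$. The erasure channel shows that the order of the margin $N-\ell$ and the coefficient of $I$ cannot be improved for these codes; in particular, the logarithmic margin stated earlier is too small. When the encoder adapts to the feedback and has no length limit, the same lower bound holds with the feedback capacity for channels satisfying a reset condition, such as the Gilbert--Elliott and trapdoor channels.
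\end{abstract}

\section{Introduction}
A fixed-length code typically falls short of capacity by a number of nats proportional to the square root of its length. Polyanskiy et al.\ \cite{PPV} showed that this loss disappears on a discrete memoryless channel (DMC) if the transmitter watches the feedback and sends a reliable termination signal once the decoder is right. The backoff of these VLFT codes is at most a constant. Chen, Williamson and Wesel \cite{CWW}, and later with Seshadri \cite{CWSW}, added two constraints of incremental redundancy systems: the codewords are finite, and the decoder runs only periodically. Related constraints for codes without termination are treated in \cite{Kim,YKE}, and Yavas \cite{Yavas} recently proved a tight second-order converse for full-feedback codes without termination. These results concern memoryless channels.

Incremental redundancy is often used on channels with fading or intersymbol interference, where less is known. Verd\'u and Shamai \cite{VS} studied first-order variable-length capacities. Error exponents were obtained for Markov channels with known state \cite{CYT} and bounded for unifilar channels \cite{AW}, and \cite{Sun} gives a reliable stopping rule for correlated fading. The square-root loss of fixed-length codes is known to persist on the Gilbert--Elliott channel \cite{GE}. We know of no earlier result giving a bounded backoff on general indecomposable channels.

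The difficulty is that the memoryless proofs apply Wald's identity to the information density of an i.i.d.\ optimal input. With memory, the optimal input is usually unknown and its information density is not a random walk. Independent input blocks restore a similar structure, but may lose a constant in every block. This paper proves by duality that some input process obeys Wald's identity as an inequality, up to a single constant, at all bounded stopping times. It then builds codes with finite codewords and periodic decoding from that process.

\section{Previous Work and Main Results}
\subsection{Previous Work}
Logarithms are natural, and $\MI(\cdot\,;\cdot)$ is mutual information. A finite-state channel (FSC) has finite input, output and state alphabets $\mc X,\mc Y,\mc S$ and a time-invariant kernel $P_{Y_nS_n|X_nS_{n-1}}$. Neither terminal is told the states, including $S_0$. A DMC is an FSC with one state.

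Let $\mc Y^*$ be the set of finite output words, including the empty word $\varnothing$. We write $|u|$ for length and $uv$ for concatenation. A \emph{strategy} is a map $a:\mc Y^*\to\mc X$, used as $X_n=a(Y^{n-1})$. Its continuation after $u$ is $a_u(v)=a(uv)$. An input \emph{sequence} $x$ is a strategy that depends only on the length of its argument. We write $\P_{a,s}$ for the law of the run with strategy $a$ and initial state $s$, and $p_s(y|a)$ for the probability that its output begins with $y$. Define
\begin{equation}\label{eq:cap}
C=\limsup_{n\to\infty}\frac1n\max_{s,P_A}\MI(A;Y^n|S_0=s),
\end{equation}
where $A$ is a random sequence. Define $\Cfb$ in the same way with $A$ a random strategy. This is the directed-information expression for feedback capacity, taken at the best initial state; see \cite{PWG}.

By \cite[Thm.~4.6.3]{Gallager}, an FSC is \emph{indecomposable} if and only if there is an $r$ such that every input block $x^r$ has a state that it reaches at time $r$ with positive probability from every initial state. For such channels \eqref{eq:cap} is a limit and is the capacity \cite[Secs.~4.6, 5.9]{Gallager}.

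The following definition adapts the codes of \cite{PPV,CWW} to an unknown initial state.

\begin{definition}\label{def:code}
An $(\ell,M,N,I)$ VLFT code consists of:
\begin{enumerate}
\item Common randomness $U$, which determines $M$ codewords in $\mc X^N$ and a first decoding time $n_1\ge1$. The message $W$ is uniform on $\{1,\dots,M\}$ and independent of $U$. Its codeword is sent cyclically. We allow $N=\infty$.
\item Decoders $g_n(U,Y^n)$, which may combine all repetitions.
\item A stopping time $\tau\in\{n_1+jI:j\ge0\}$ of the filtration generated by $(U,W,Y^n)$.
\end{enumerate}
For every initial state $s$ we require $\E_s[\tau]\le\ell$ and $g_\tau(U,Y^\tau)=W$ almost surely. The largest possible $M$ is $M_t^*(\ell,N,I)$. If arbitrary strategies replace the codewords, the largest $M$ is $M^*_{\mathrm{fb}}(\ell,I)$.
\end{definition}

For a DMC with $C>0$, \cite[Thms.~10, 11]{PPV} give
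\begin{equation}\label{eq:PPV}
\ell C-O(1)\le\log M_t^*(\ell,\infty,1)\le\ell C+\log(\ell+1)+1,
\end{equation}
and the upper bound also covers strategies. The main theorem of \cite[Thm.~2]{CWW} states that, for a DMC and $N=\ell+\Omega(\log\ell)$,
\begin{equation}\label{eq:CWW}
\log M_t^*(\ell,N,I)\ge\ell C-O(I).
\end{equation}

\subsection{Problem Statement and Main Results}
We ask two questions:
\begin{enumerate}
\item[(i)] Does \eqref{eq:CWW} survive when the channel has hidden memory and no optimal input is known?
\item[(ii)] How long must the codewords be, and what is the coefficient of $I$?
\end{enumerate}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every indecomposable FSC with $C>0$ there is a constant $K$ such that, for all $\ell\ge2$, $I\ge1$ and $\ell+K\sqrt{\ell\log\ell}\le N\le\infty$,
\begin{equation}\label{eq:ach}
\log M_t^*(\ell,N,I)\ge\ell C-\frac{CI}{2}-2\log I-K.
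\end{equation}
As $\ell\to\infty$, uniformly in all $N$ and $I$,
\begin{equation}\label{eq:conv}
\log M_t^*(\ell,N,I)\le\ell C+\Big(\frac12+o(1)\Big)\log\ell.
\end{equation}
\end{theorem}

The kernel may have zeros, and the input may drive the state. The codes behind \eqref{eq:ach} stop at the first correct decoding attempt, so they are fixed-to-variable codes in the sense of \cite{VS,CWW}. They draw $n_1$ uniformly from $\{1,\dots,I\}$. For a prescribed $n_1$ in this range, the proof gives $CI$ in place of $CI/2$. If latency is measured under a known law of $S_0$, as for a DMC, one can fix $U$ and obtain a deterministic code.

With memory, adapting the input to the feedback can raise the capacity. We treat this case under the following condition.

\begin{definition}\label{def:reset}
A set $B\subseteq\mc S$ is \emph{attainable} if there are a strategy and a stopping time of the outputs such that, from every initial state, the stopping time has finite mean and the state at that time lies in $B$ almost surely. An FSC is \emph{resettable} if there is an $r$ such that every pair $(a,s)$ has a word $y$ with $|y|\le r$ and an attainable set $B$ satisfying
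\begin{equation}\label{eq:reset}
\P_{a,s}[Y^{|y|}=y,\ S_{|y|}=s']>0\quad\text{for all }s'\in B.
\end{equation}
\end{definition}

The set $\mc S$ is attained at time zero. Hence all DMCs are resettable, as are all FSCs with a positive kernel, such as the Gilbert--Elliott channel with parameters in $(0,1)$. An FSC is also resettable if each singleton is attainable; take $y=\varnothing$. This covers channels whose state is the last $m$ inputs. It covers the trapdoor channel too: to attain $\{s\}$, alternate the inputs until input $s$ gives output $1-s$.

\begin{theorem}\label{thm:fb}
For every resettable FSC with $\Cfb>0$ there is a constant $K$ such that, for all $\ell\ge2$ and $I\ge1$,
\begin{equation}\label{eq:fbach}
\log M^*_{\mathrm{fb}}(\ell,I)\ge\ell\Cfb-\frac{\Cfb I}{2}-2\log I-K.
\end{equation}
For every FSC, $\log M^*_{\mathrm{fb}}(\ell,I)\le\ell\Cfb+\log\ell+1$.
\end{theorem}

The dependence of Thm.~\ref{thm:main} on $N$ and $I$ is forced already by one DMC.

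\begin{theorem}\label{thm:bec}
Consider the binary erasure channel with erasure probability $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $I=o(\sqrt\ell)$, then for every $N$,
\[
\log M_t^*(\ell,N,I)\le\ell C-\big(\tfrac12-o(1)\big)CI+O(\log\ell).
\]
\item[(b)] There is a $c>0$ such that, for all large $\ell$, all $I$ and all $N\le\ell+c\sqrt{\ell\log\ell}$,
\[
\log M_t^*(\ell,N,I)\le\ell C-\ell^{1/4}.
\]
\end{enumerate}
\end{theorem}

Part (b) shows that \eqref{eq:CWW} fails at $N=\ell+O(\log\ell)$ for the repeated codewords used in \cite{CWW}, even with combining at the decoder. The Chernoff step in that proof needs a larger margin, because the information density fluctuates on the scale $\sqrt\ell$. Thus Thm.~\ref{thm:main} corrects the hypothesis on $N$ as well as enlarging the class of channels. The definition in \cite{CWSW} also admits encoders that depend on the outputs within a repetition, and part (b) makes no claim about those.

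Section~\ref{sec:wald} constructs the input process. Section~\ref{sec:periodic} treats periodic decoding, Section~\ref{sec:finite} adds the finite block-length, and Section~\ref{sec:conv} proves the converses. Section~\ref{sec:bec} studies the erasure channel, and Section~\ref{sec:end} concludes.

\section{Finite Block-Lengths and Limited Decoding on Channels with Memory}
Throughout, $K,K_0,K_1,\dots$ are positive constants that depend only on the channel, and $K$ may change between occurrences.

A \emph{weight} is a nonnegative function on $\mc Y^*$ with sum at most one. An example is $\varphi(u)=\frac12(2|\mc Y|)^{-|u|}$. If $z,z'$ are weights, so is $(z*z')(y)=\sum_{uv=y}z(u)z'(v)$.

Put $\pb(y|a)=\max_sp_s(y|a)$. Conditioning on the intermediate state gives
\begin{equation}\label{eq:sub}
\pb(uv|a)\le\pb(u|a)\,\pb(v|a_u),\qquad\pb\le1.
\end{equation}
The sum of $\pb(\cdot|a)$ over a prefix-free set is at most $|\mc S|$. Any finite random time $T$ satisfies $\P_{a,s}[Y^T=y]\le p_s(y|a)$. Hence, for $q\ge0$, Jensen's inequality gives
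\begin{equation}\label{eq:gibbs}
\E_{a,s}\log\frac{q(Y^T)}{p_s(Y^T|a)}\le\log\sum_yq(y),
\end{equation}
where the sum is over the possible values of $Y^T$.

For input sequences on an indecomposable FSC we use a \emph{block representation}. Choose $\delta\in(0,1)$ such that each $x^r$ reaches a state $s^*(x^r)$ with probability at least $\delta$ from every state. The law of $(Y^r,S_r)$ is then a mixture, with coefficient $\delta$ on a component under which $S_r=s^*(x^r)$. So a run can be written as a function of the input, the initial state and i.i.d.\ finite-valued variables $\xi_1,\xi_2,\dots$, one for each block of $r$ symbols. Each $\xi_i$ consists of a Bernoulli$(\delta)$ variable $\beta_i$ and independent samples of all the component laws. If $\beta_i=1$, the state after block $i$ does not depend on the state before it. Two runs with the same input and the same $\xi$ therefore agree after the time
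\[
\kappa=r\min\{i:\beta_i=1\},\qquad\E[\kappa]=r/\delta.
\]

\subsection{A Substitute for Wald's Identity}\label{sec:wald}
This subsection and the next treat two settings together:
\begin{itemize}
\item[(A)] The FSC is indecomposable, $\mc A$ is the set of sequences, and $R=C$.
\item[(B)] The FSC is resettable, $\mc A$ is the set of strategies, and $R=\Cfb$.
\end{itemize}
In both, $\mc A$ is compact in the product topology and closed under continuation.

\begin{theorem}\label{thm:wald}
In either setting there are a law $P$ on $\mc A$ and a constant $K_0$ with the following property. Let $A\sim P$, and let $V$ be an independent uniform variable on $[0,1]$. For every state $s$, every weight $z$ and every bounded stopping time $\sigma\ge0$ of $(A,V,Y^n)$,
\begin{equation}\label{eq:wald}
\E_s\log\frac{\pb(Y^\sigma|A)}{z(Y^\sigma)}\ge R\,\E_s[\sigma]-K_0.
\end{equation}
\end{theorem}

If no such $P$ existed, one randomized test would detect a large loss of information for every input. Repeating the test along a long run would show that the capacity is less than $R$. The duality between inputs and output measures is familiar from the minimax converse \cite{Saddle}. In setting (B) we also use Nummelin's splitting technique \cite{Nummelin}.

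\begin{IEEEproof}
\emph{Step 1: duality.} For a state $s$, a strictly positive weight $z$ and an integer $n$, let
\[
\psi(a)=\min_{\sigma\le n}\E_{a,s}\Big[\log\frac{\pb(Y^\sigma|a)}{z(Y^\sigma)}-R\sigma\Big],
\]
where $\sigma$ ranges over stopping times of the outputs. It suffices to find $P$ with $\int\psi\,dP\ge-K_0$ for all such $\psi$. A general $z$ is then handled by applying the result to $(1-t)z+t\varphi$ and letting $t\downarrow0$.

Suppose there is no such $P$. Each $\psi$ depends on finitely many values of $a$, so it is continuous. The laws on $\mc A$ form a weakly compact set, so finitely many of the constraints are already inconsistent. The minimax theorem for matrix games gives finitely many triples $(s_i,z_i,n_i)$ and a probability vector $\lambda$ with
\begin{equation}\label{eq:cert}
\sum_i\lambda_i\psi_i(a)<-K_0\quad\text{for all }a\in\mc A.
\end{equation}
Let $\sigma_{i,a}$ attain $\psi_i(a)$. Define the weights
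\[
\hat z_i(v)=\sum_w\varphi(w)z_i(wv),\qquad z_i^\circ=\varphi*\hat z_i*\varphi.
\]

\emph{Step 2: applying the test from an arbitrary state.} Fix any $(a,s)$. We construct a time $T\ge1$, a factorization $Y^T=uvu''$, a word $u'$, an index $J$, an element $a'\in\mc A$ and a weight $\zeta$, all random, with these properties:
\begin{enumerate}
\item[(P1)] Given $a'$, the index $J$ has law $\lambda$. Given $(a',J)$, the word $u'v$ has the law of the output of the run $(a',s_J)$ stopped by $\sigma_{J,a'}$. We call that run the shadow run.
\item[(P2)] Either $v=\varnothing$ or $a'_{u'}=a_u$.
\item[(P3)] $\E[|u|+|u'|+|u''|]\le K$ and $\E[T^2]\le b^2$. The number $b$ may depend on the triples, but not on $(a,s)$.
\item[(P4)] $\zeta\ge z_J^\circ/(|\mc S|2^{|\mc S|})$. Also, $\zeta$ is a function of a seed $\omega$ that is independent of the actual run and whose law does not depend on $(a,s)$.
\item[(P5)] Given everything used up to time $T$, the actual run continues with law $\P_{a_{Y^T},S_T}$.
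\end{enumerate}

In setting (A), take $\omega=J\sim\lambda$, $\zeta=z_J^\circ$ and $a'=a$. Drive the shadow run with the same $\xi$ as the actual run, and let $\sigma$ be its stopping time. Let $u$ and $u'$ be the first $\min\{\kappa,\sigma\}$ outputs of the actual and shadow runs. Let $v$ be their remaining, common, outputs up to time $\sigma$. Put $T=r(\lfloor\sigma/r\rfloor+1)$. Then $|u|=|u'|\le\kappa$ and $|u''|\le r$, and $T/r$ is a bounded stopping time of $(J,\xi_1,\xi_2,\dots)$. So (P1)--(P5) hold.

In setting (B), fix for each attainable $B$ a procedure that attains it. Consider running this procedure from $s_J$ with $J\sim\lambda$. Let $w$ be its output, and let $\pi_B$ be the law of its final state. For each $(B,s')$ with $\pi_B(s')>0$, the seed $\omega$ holds a sample $(J_{B,s'},w_{B,s'})$ of $(J,w)$ conditioned on the final state being $s'$. Let $\zeta$ be the average of the weights $z^\circ_{J_{B,s'}}$ over these pairs.

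Now make successive trials on the actual run. A trial takes the pair $(y,B)$ that Definition~\ref{def:reset} assigns to the current continuation and state, and lets $|y|$ symbols pass. If they equal $y$ and the new state is $s'\in B$, an independent coin declares success with probability $\delta'\pi_B(s')$ divided by the probability in \eqref{eq:reset}. Here $\delta'$ is the least positive value that the latter probability takes for $|y|\le r$. Whatever the past, a trial succeeds with probability $\delta'$, and given success the state has law $\pi_B$.

Let $u$ be the output up to the first success, and let $B$ and $s'$ be the set and state at that success. Let $a'$ perform the procedure for $B$ and then follow $a_u$. Put $J=J_{B,s'}$. The shadow output is $w_{B,s'}$ followed by the actual outputs after $u$. Given $(u,B)$, the state $s'$ has law $\pi_B$. Hence $J\sim\lambda$, and the shadow output has the law of a run $(a',s_J)$. Stop it by $\sigma_{J,a'}$. Let $u'$ be the part of the stopped word that lies in $w_{B,s'}$, and let $v$ be the rest. Let $u''$ be the actual symbol following $uv$. The number of trials is geometric, the finitely many procedures have finite mean length, and $|v|\le\max_in_i$. Finally, $T$ is a stopping time of the actual states and outputs, given $\omega$ and the coins. So (P1)--(P5) hold again.

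We now evaluate this piece of the run. Given $(a',J)$, apply \eqref{eq:gibbs} to the shadow run with $q(y)=\sum_{ww'=y}\varphi(w)\pb(w'|a'_w)$. Its sum over a prefix-free set is at most $|\mc S|$, so
\[
\E\log\frac{\varphi(u')\pb(v|a'_{u'})}{\pb(u'v|a')}\le\log|\mc S|.
\]
By \eqref{eq:sub}, (P2) and (P4),
\begin{align*}
\pb(Y^T|a)&\le\pb(v|a'_{u'}),\\
|\mc S|2^{|\mc S|}\zeta(Y^T)&\ge\varphi(u)\varphi(u')\varphi(u'')z_J(u'v).
\end{align*}
Also $T\ge|u'v|-|u'|$. Using (P1) and (P3), we obtain
\begin{equation}\label{eq:piece}
\E\Big[\log\frac{\pb(Y^T|a)}{\zeta(Y^T)}-RT\Big]\le\E\sum_i\lambda_i\psi_i(a')+K_1.
\end{equation}
The constant $K_1$ depends on neither the triples nor $K_0$. Choose $K_0=K_1+1$. By \eqref{eq:cert}, the right side of \eqref{eq:piece} is at most $-1$.

\emph{Step 3: concatenation.} Fix $n$, a state $s$ and a finitely supported law of $A$. Such laws attain the maximum in \eqref{eq:cap}. Cut the run into consecutive pieces as in Step 2, using independent seeds. Denote their lengths by $T_j$ and their weights by $\zeta_j$. Let $\nu\le n$ be the first index for which $\Theta=T_1+\dots+T_\nu\ge n$. By (P3),
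\[
n\le b\,\E[\nu],\qquad\E[\Theta-n]\le\Big(\E\sum_{j\le n}T_j^2\Big)^{1/2}\le b\sqrt n.
\]
The weight $Z=\frac1n\sum_{j\le n}\zeta_1*\dots*\zeta_j$ is independent of $Y^n$. The event $\{j\le\nu\}$ is decided before piece $j$ begins. Summing \eqref{eq:piece} over the pieces and using \eqref{eq:sub} therefore gives
\begin{equation}\label{eq:long}
\E\log\frac{\pb(Y^\Theta|A)}{Z(Y^\Theta)}\le R\,\E[\Theta]-\frac nb+\log n.
\end{equation}
Summing $Z$ over all extensions of each word of length $n$ gives a subprobability on $\mc Y^n$, whose value at $Y^n$ is at least $Z(Y^\Theta)$. Hence $-\E\log Z(Y^\Theta)\ge H(Y^n)$. By \eqref{eq:gibbs},
\[
\E\log p_s(Y^\Theta|A)\ge\E\log\big[p_s(Y^n|A)\varphi(Y_{n+1}^\Theta)\big].
\]
So the left side of \eqref{eq:long} is at least $\MI(A;Y^n|S_0=s)-O(\sqrt n)$. We conclude that
\[
\MI(A;Y^n|S_0=s)\le n(R-1/b)+O(\sqrt n),
\]
uniformly in $s$ and the law of $A$. This contradicts the definition of $R$.
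\end{IEEEproof}

\subsection{Periodic Decoding Attempts}\label{sec:periodic}
Each message receives an independent random \emph{label} $L=(A,V)$ with a common law $\mu$, and the label determines its strategy. To each nonempty word $y$ we attach a set $\mc N(y)$ of labels, which we say that $y$ \emph{nominates}. The nomination time of the transmitted label is
\[
\sigma=\inf\{n\ge1:L\in\mc N(Y^n)\}.
\]
The first lemma turns small nomination sets into a code.

\begin{lemma}\label{lem:queue}
If $\mu(\mc N(y))\le1/(6MI^2)$ for all $y$, there is a zero-error code with $M$ messages and decoding period $I$ such that $\E_s[\tau]\le\E_s[\sigma]+I/2+2$ for every $s$.
\end{lemma}

\begin{IEEEproof}
Let $U$ consist of the labels and an independent $n_1$, uniform on $\{1,\dots,I\}$. The decoder puts a message in a queue when its label is first nominated. At each decoding time it removes one message from the queue and announces it. If the queue is empty, it announces message $1$. The transmitter stops at the first correct announcement.

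Call the interval ending at the $j$th decoding time slot $j$, and let $j_0$ be the slot containing $\sigma$. The mean time from $\sigma$ to the end of this slot is $(I-1)/2$.

Condition on $W$, its label, $n_1$ and the whole unterminated output. The other labels remain i.i.d.\ with law $\mu$. The probability that at least $k$ of them join the queue during $k$ given slots is at most
\[
\binom Mk\Big(\frac{kI}{6MI^2}\Big)^k\le\Big(\frac{e}{6I}\Big)^k\le(2I)^{-k}.
\]
Suppose $W$ has not been announced by the end of slot $j_0+d$, where $d\ge0$. Take the longest interval of slots ending at $j_0+d$ in which the queue is nonempty at every decoding time. It contains $j_0$. If its length is $k$, then $k$ false messages joined the queue and were announced within it. At most $k$ intervals of length $k$ contain $j_0$. Summing over $d$, the expected number of slots used after $j_0$ is at most $\sum_kk(2I)^{-k}\le2/I$.
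\end{IEEEproof}

We choose the nomination sets by likelihood rank instead of by a threshold on the information density. Ranks of this kind are used for fixed-length bounds in \cite{EF}. Because likelihoods decrease along a run, no estimate of an overshoot is needed.

\begin{lemma}\label{lem:greedy}
Suppose the law of $A$ satisfies \eqref{eq:wald} with constant $K_0$. For every $\alpha\in(0,1]$ there are sets $\mc N(y)$ of measure at most $\alpha$ such that, for every $s$,
\[
R\,\E_s[\sigma]\le\log\frac{2|\mc Y||\mc S|}{\alpha}+K_0.
\]
\end{lemma}

\begin{IEEEproof}
Proceed by induction on $|y|$. Among the labels not nominated by a proper prefix of $y$, let $\mc N(y)$ be a set of measure $\alpha$ with the largest values of $\pb(y|A)$, breaking ties by $V$. If the remaining labels have measure at most $\alpha$, take all of them. Put
\[
m(y)=\int_{\mc N(y)}\pb(y|A)\,d\mu,\qquad m(\varnothing)=1.
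\]
The words that nominate a given label form a prefix-free set, so $\sum_ym(y)\le1+|\mc S|\le2|\mc S|$. Thus $z(y^n)=m(y^{n-1})/(2|\mc Y||\mc S|)$, with $z(\varnothing)=0$, is a weight.

If neither $y$ nor any prefix of it nominates a label, that label has $\pb(y|A)\le m(y)/\alpha$. For $\sigma'=\min\{\sigma,k\}$ with $k\ge1$, it follows that
\[
\pb(Y^{\sigma'}|A)\le\pb(Y^{\sigma'-1}|A)\le\frac{2|\mc Y||\mc S|}{\alpha}\,z(Y^{\sigma'}).
\]
Apply \eqref{eq:wald} to $\sigma'$ and let $k\to\infty$.
\end{IEEEproof}

Combining Thm.~\ref{thm:wald} with the two lemmas gives, for every $M$, a code with
\begin{equation}\label{eq:latency}
R\,\E_s[\tau]\le\log M+RI/2+2\log I+K.
\end{equation}
Take the largest $M$ for which the right side is at most $R\ell$. Rounding costs at most $\log2$. If no $M\ge1$ qualifies, the desired lower bound is negative and a one-message code suffices. This proves \eqref{eq:fbach}, and it proves \eqref{eq:ach} for $N=\infty$.

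\subsection{Finite Block-Length and Periodic Decoding Attempts}\label{sec:finite}
The channel is now indecomposable. A repetition costs up to $N$ symbols, so we want it to be needed with probability at most $1/N$. Thm.~\ref{thm:wald} controls only expectations. To obtain a tail bound we enlarge decoding sets, following Ahlswede and Dueck \cite{AD}. The idea of sharpening this method by reverse hypercontractivity is due to Liu, van Handel and Verd\'u \cite{LvHV}. The version below allows hidden states and zeros in the kernel.

\begin{lemma}\label{lem:smooth}
There is a $c_0>0$ with the following property. For every multiple $n$ of $r$ and every $h\in(0,n]$ there is a Markov kernel $\Pi$ on $\mc Y^n$ such that, for all sequences $x$, states $s$ and sets $B\subseteq\mc Y^n$, the set $B^+=\{y:\Pi(y,B)\ge e^{-h}\}$ satisfies
\[
p_s(B|x)\big(1-p_s(B^+|x)\big)\le2e^{-c_0h^2/n}.
\]
\end{lemma}

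The appendix contains the proof. We apply the lemma to the law $P$ of Thm.~\ref{thm:wald}.

\begin{lemma}\label{lem:good}
For every large $N$ there are a set $G$ of sequences with $P(G)\ge1/2$ and sets $F_x\subseteq\mc Y^N$ such that
\begin{align}
p_s(F_x|x)&\ge1-1/N,\label{eq:F1}\\
P\{x:y\in F_x\}&\le e^{-NC+K_2\sqrt{N\log N}},\label{eq:F2}
\end{align}
where \eqref{eq:F1} holds for all $x\in G$ and $s\in\mc S$, and \eqref{eq:F2} holds for all $y\in\mc Y^N$. Moreover, $P(\cdot|G)$ satisfies \eqref{eq:wald} with constant $2(K_0+\log2)$.
\end{lemma}

\begin{IEEEproof}
Let $E$ be a measurable set of sequences. In \eqref{eq:wald}, replace $\sigma$ by zero when $A\notin E$, and average $z$ with the point mass at $\varnothing$. This gives
\begin{equation}\label{eq:local}
\E_s\Big[1_E(A)\Big(\log\frac{\pb(Y^\sigma|A)}{z(Y^\sigma)}-C\sigma\Big)\Big]\ge-K_0-\log2,
\end{equation}
which proves the last assertion for any $G$ with $P(G)\ge1/2$.

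Let $n=r\lfloor N/r\rfloor$, and define a weight on $\mc Y^n$ by
\[
Q(y)=\frac1{2|\mc S|}\int\pb(y|x)\,dP(x)+\frac1{2|\mc Y|^n}.
\]
Let $\gamma=nC-\log(2|\mc Y|)-2|\mc S|(K_0+\log2)$, which is positive for large $N$. Put
\begin{align*}
B_x&=\{y\in\mc Y^n:\pb(y|x)\ge e^\gamma Q(y)\},\\
E_s&=\{x:p_s(B_x|x)<1/n\}.
\end{align*}
Since $\pb/Q\le2|\mc Y|^n$, every $x\in E_s$ satisfies
\[
\E_{x,s}\log\frac{\pb(Y^n|x)}{Q(Y^n)}\le\gamma+\log(2|\mc Y|).
\]
Then \eqref{eq:local} with $\sigma=n$ gives $P(E_s)\le1/(2|\mc S|)$. Let $G$ be the complement of $\bigcup_sE_s$.

Apply Lemma~\ref{lem:smooth} with $h=\sqrt{3N\log N/c_0}$, which is at most $n$ for large $N$. Put $F_x=B_x^+\times\mc Y^{N-n}$. For $x\in G$ we get $1-p_s(F_x|x)\le2nN^{-3}$, which proves \eqref{eq:F1}. Markov's inequality gives $P\{x:y'\in B_x\}\le2|\mc S|e^{-\gamma}$ for all $y'$. A second application gives
\[
P\{x:y\in B_x^+\}\le e^h\int\Pi(y,B_x)\,dP(x)\le2|\mc S|e^{h-\gamma},
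\]
which proves \eqref{eq:F2}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:ach} for finite $N$]
Draw $A$ from $P(\cdot|G)$, and use its first $N$ symbols as the codeword. Let
\[
M=\big\lfloor e^{\ell C-CI/2-2\log I-K_3}\big\rfloor,\qquad\alpha=\frac1{12MI^2},
\]
where $K_3\ge\log12$ is chosen below. As before, we may assume $M\ge1$. Note that $\alpha\ge e^{-\ell C}$.

Up to time $N$, use the nomination sets of Lemma~\ref{lem:greedy}. In addition, at each time $jN$, nominate all labels for which the last $N$ outputs lie in $F_A$. By \eqref{eq:F2}, these labels have measure at most $\alpha$ provided that
\begin{equation}\label{eq:margin}
(N-\ell)C\ge K_2\sqrt{N\log N}+\log2.
\end{equation}
If the constant $K$ of the theorem is large, then $N$ is large enough for Lemma~\ref{lem:good} and \eqref{eq:margin} holds. Indeed, $\sqrt{N\log N}\le2\sqrt{\ell\log\ell}$ when $N\le2\ell$, and $N-\ell>N/2$ otherwise. Each word now nominates a set of measure at most $2\alpha$, so Lemma~\ref{lem:queue} applies.

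Let $\sigma_0$ be the minimum of $N$ and the nomination time of Lemma~\ref{lem:greedy}. Let $\nu$ be the first round whose output lies in $F_A$. Since \eqref{eq:F1} holds from every state, $\P_s[\nu>j]\le N^{-j}$. We have $\sigma\le\sigma_0+N(\nu-1)$, so $\E_s[\sigma]\le\E_s[\sigma_0]+2$. Lemmas~\ref{lem:queue} and~\ref{lem:greedy} again yield \eqref{eq:latency}, with a constant that does not depend on $K_3$. Taking $K_3$ at least as large as that constant gives $\E_s[\tau]\le\ell$.
\end{IEEEproof}

\subsection{Converse Bounds}\label{sec:conv}
A transmitter that stops adaptively makes some use of the feedback, so the usual argument yields only the rate $\Cfb$. We give that argument first.

\begin{IEEEproof}[Proof of the upper bound in Thm.~\ref{thm:fb}]
Use the code $k$ times in succession, with independent pairs $(U_j,W_j)$ and durations $\tau_j$. Given $U^k$, the messages determine a strategy. Let $\Theta=\sum_j\tau_j$ and $n=\lceil k\ell\rceil$. Given the past, $\tau_j$ has one of $|\mc S|$ laws, each with mean at most $\ell$. The $L^1$ law of large numbers for uniformly integrable martingale differences gives $\E[(\Theta-n)^+]=o(k)$. Also $H(\tau_j)\le\log\ell+1$, since the geometric law maximizes entropy for a given mean. The messages are determined by $U^k$, the durations, $Y^n$ and $(\Theta-n)^+$ further outputs. Hence
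\begin{align*}
k\log M&\le\MI(W^k;Y^n|U^k)+k(\log\ell+1)+o(k)\\
&\le k(\ell\Cfb+\log\ell+1)+o(k).
\end{align*}
Divide by $k$ and let $k\to\infty$.
\end{IEEEproof}

To reach the smaller rate $C$, we approach the stopping time through fixed-length stages of decreasing size. Each stage is controlled by the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:conc}
On an indecomposable FSC there are weights $q_n$ on $\mc Y^n$, $n\ge1$, with the following property. For each sequence $x$ and state $s$ there is a function $j_n$ of $Y^n$ such that
\[
j_n\ge\log\frac{\pb(Y^n|x)}{q_n(Y^n)},\qquad\E_{x,s}[j_n]=nC+K_4,
\]
and, for all $t>0$,
\[
\P_{x,s}\big[|j_n-nC-K_4|>t\big]\le2\exp\Big\{\frac{-t^2}{Kn\log^2(2n)}\Big\}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of \eqref{eq:conv}]
Fix $\frac12<\eta<\eta'<1$. We claim that there are a number $b$ and weights $z_\gamma$, $\gamma\ge1$, such that
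\begin{equation}\label{eq:lagr}
\E_{x,s}\Big[C\tau+\frac{e^{\gamma'}z_\gamma(Y^\tau)}{\pb(Y^\tau|x)}\Big]\ge\gamma'-\eta'\log\gamma-b
\end{equation}
for all $x$ and $s$, all $\gamma'\in[\gamma,\gamma+\gamma^\eta]$, and all finite stopping times $\tau\ge1$ of the outputs.

Choose $\gamma_0$ large, depending on $\eta$, $\eta'$ and the channel, and put $b=2\gamma_0$. For $\gamma\le\gamma_0$ the right side of \eqref{eq:lagr} is not positive. For $\gamma>\gamma_0$ we have $6\gamma^\eta\le\gamma-1$, so by induction we may assume the claim up to $6\gamma^\eta$.

Let $n=\lfloor(\gamma-3\gamma^\eta)/C\rfloor$. Let $\Gamma$ be the grid in $[\gamma^\eta,6\gamma^\eta]$ that starts at $\gamma^\eta$ and has spacing $\gamma^{\eta^2}$, so that $|\Gamma|\le6\gamma^{\eta-\eta^2}$. Define $z_\gamma(\varnothing)=0$ and
\begin{align*}
z_\gamma(y)&=\frac{q_{|y|}(y)}{2n},&&1\le|y|\le n,\\
z_\gamma(yv)&=\frac{q_n(y)}{2|\Gamma|}\sum_{\gamma_1\in\Gamma}z_{\gamma_1}(v),&&|y|=n,\ v\ne\varnothing.
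\end{align*}
Let $E$ be the event that $|j_k-kC-K_4|\le\gamma^\eta$ for all $k\le n$. By Lemma~\ref{lem:conc}, $\P[E^c]$ decays faster than any power of $\gamma$. Put $\gamma''=\gamma'-j_n-\log(2|\Gamma|)$. On $E$ we have $\gamma''\in[\gamma^\eta,6\gamma^\eta]$, so some $\gamma_1\in\Gamma$ satisfies $\gamma''\in[\gamma_1,\gamma_1+\gamma_1^\eta]$.

On $E\cap\{\tau\le n\}$, the second term in the bracket of \eqref{eq:lagr} is at least
\[
e^{2\gamma^\eta-K_4}/(2n)\ge2\gamma\ge nC+\gamma''.
\]
On $E\cap\{\tau>n\}$, write $Y^\tau=Y^nv$ and let $x'$ be $x$ shifted by $n$. By \eqref{eq:sub}, the bracket is at least
\[
nC+C|v|+e^{\gamma''}z_{\gamma_1}(v)/\pb(v|x').
\]
Condition on $(Y^n,S_n)$ and apply the induction hypothesis. In both cases, the conditional mean of the bracket on $E$ is at least $nC+\gamma''-\eta'\log(6\gamma^\eta)-b$. Off $E$ the bracket is nonnegative.

The mean of $nC+\gamma''$ is $\gamma'-K_4-\log(2|\Gamma|)$. Its second moment is $O(\gamma^2)$, so by Cauchy--Schwarz the contribution of $E^c$ to this mean is at most one. The left side of \eqref{eq:lagr} is therefore at least
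\[
\gamma'-\big(\eta(1-\eta)+\eta\eta'\big)\log\gamma-K-b.
\]
Since $\eta(1-\eta)+\eta\eta'<\eta'$, the claim follows when $\gamma_0$ is large.

Now take a code with $M\ge3$. Fix $s$, and fix a value of $U$ for which the code has zero error and expected latency at most $\ell$. Average \eqref{eq:lagr} over the messages, with $\gamma'=\gamma=\log M$. Each output word is decoded to a single message, so the second term averages to at most $\sum_yz_\gamma(y)\le1$. Thus
\[
\log M\le\ell C+\eta'\log\log M+b+1.
\]
This forces $\log M=O(\ell)$, and then $\log M\le\ell C+\eta'\log\ell+O(1)$. Since $\eta'$ can be arbitrarily close to $\frac12$, \eqref{eq:conv} follows.
\end{IEEEproof}

\section{Results for the Erasure Channel}\label{sec:bec}
This section proves Thm.~\ref{thm:bec}. Here $C=(1-\epsilon)\log2$. Consider a code with $\log M\ge\ell C-\Delta$, where $|\Delta|\le\sqrt\ell$, and let
\[
k=\lfloor(\ell C-\Delta-3\log\ell)/\log2\rfloor.
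\]
Let $D_n$ count the distinct codeword positions received unerased by time $n$, and put $T=\inf\{n:D_n\ge k\}$. Let $T_0\le T$ be the time of the $k$th unerased symbol. It is negative binomial with
\begin{equation}\label{eq:T0}
\E[T_0]=\ell-\Delta/C-O(\log\ell),
\end{equation}
and its tail beyond $3\ell/2$ is exponentially small.

Given $U$ and the erasure pattern, the output at a time $n<T$ takes at most $2^k$ values. So at most $2^k$ messages can stop at that time, and
\[
\P[\tau<\min\{T,2\ell\}]\le2\ell\,2^k/M\le2/\ell^2.
\]
Writing $\lceil t\rceil_I$ for the least integer at or above $t$ that is congruent to $n_1$ modulo $I$, we obtain
\begin{equation}\label{eq:becmain}
\ell\ge\E\min\{\lceil T\rceil_I,2\ell\}-4/\ell.
\end{equation}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:bec}(a)]
We may assume $\ell C-\log M\le\sqrt\ell$, and we take $\Delta=\max\{\ell C-\log M,-\sqrt\ell\}$. The law of $T_0$ is unimodal, with largest atom $O(\ell^{-1/2})$. Each residue class modulo $I$ therefore has probability $1/I+O(\ell^{-1/2})$. Since $T_0$ is independent of $n_1$,
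\[
\E\big[\lceil T_0\rceil_I-T_0\big]\ge(1-o(1))(I-1)/2.
\]
Then \eqref{eq:T0} and \eqref{eq:becmain} give $\Delta\ge(\frac12-o(1))CI-O(\log\ell)$. For large $\ell$ this excludes $\Delta=-\sqrt\ell$, so $\Delta=\ell C-\log M$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:bec}(b)]
Suppose the bound fails, and take $\Delta=\ell^{1/4}$. If $N<k$, then $T=\infty$, which contradicts \eqref{eq:becmain}. Otherwise let $d=\lceil\sqrt\ell\rceil$. The variable $D_N$ is binomial with parameters $N$ and $1-\epsilon$. Its mean exceeds $k-d$ by at most $c\sqrt{\ell\log\ell}+O(\sqrt\ell)$. For small enough $c$, Stirling's formula gives $\P[D_N\le k-d]\ge\ell^{-1/8}$ for all large $\ell$.

On this event $T_0\ge N+d$. Let $D'$ count the indices $i\le d$ for which symbols $i$ and $N+i$ are both unerased. Each such pair reveals only one position, so $T\ge T_0+D'$ on the event. Except with probability $e^{-\Omega(d)}$, we have $D'\ge(1-\epsilon)^2d/2$. Hence
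\[
\E\min\{T,2\ell\}\ge\ell-O(\ell^{1/4})+\tfrac12(1-\epsilon)^2\ell^{3/8},
\]
which contradicts \eqref{eq:becmain}.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}
The bounded backoff of VLFT codes does not depend on the channel being memoryless. It holds on every indecomposable FSC with positive capacity, for a fixed decoding period and codewords of length $\ell+O(\sqrt{\ell\log\ell})$. With period $I$, the backoff is at most $CI/2+2\log I+O(1)$ nats. On resettable channels, adaptive encoders with no length limit have the same guarantee relative to the feedback capacity.

Some questions remain. For fixed $I$, the two bounds of Thm.~\ref{thm:main} differ by $(\frac12+o(1))\log\ell$, and we have not determined the logarithmic term of a given channel. We also have no finite-length version of Thm.~\ref{thm:fb}. Finally, the input process comes from a compactness argument, so the proofs do not yield explicit codes.

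\section{Appendix}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:smooth}]
Let $\xi$ be a vector of independent finite-valued variables. Obtain $\xi'$ by resampling each coordinate independently with probability $t\in(0,1)$, and put $\mathsf Tf(\xi)=\E[f(\xi')|\xi]$. Mossel, Oleszkiewicz and Sen \cite[Cor.~1.11]{MOS} proved that $\|\mathsf Tf\|_q\ge\|f\|_p$ for positive $f$ whenever $q<p<1$ and $1-t\le(1-p)/(1-q)$. Take $p=t/2$ and $q=p/(p-1)$, apply the reverse H\"older inequality, and pass to indicator functions. For any sets $A_1,A_2$ this gives
\begin{equation}\label{eq:rhc}
\P[\xi\in A_1,\xi'\in A_2]\ge\big(\P[\xi\in A_1]\,\P[\xi\in A_2]\big)^{2/t}.
\end{equation}

Let $b=\log(2|\mc Y|^r)$. Choose $\theta\in(0,b]$ with $\E e^{\theta(1+\kappa/r)}\le2$, and set
\[
\lambda=\frac h{2b},\qquad t=\frac{\theta\lambda}{2n}\le\frac14.
\]
The kernel $\Pi$ acts on the $n/r$ blocks of a word. It puts each block index in a set $\mc R$ independently with probability $t$. For each $i\in\mc R$ it draws an independent length $l_i\ge1$, with probability $2^{-l_i}$. It then overwrites the blocks in $\bigcup_{i\in\mc R}[i,i+l_i)$ by independent uniform symbols. This kernel does not depend on $x$ or $s$.

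Fix $x$ and $s$, and write $Y^n=F(\xi)$ in the block representation. Let $\xi'$ resample the coordinates in $\mc R$. The \emph{burst} of $i\in\mc R$ runs from block $i$ through the first block $j>i$ with $\beta_j=1$. It is cut short just before the next element of $\mc R$, or at the end of the word. The bursts are determined by $(\xi,\mc R)$, and $F(\xi)$ and $F(\xi')$ agree outside them. Let $\Lambda$ be their total number of blocks.

Given $\mc R$, the burst lengths depend on disjoint sets of the $\beta_j$, and each is stochastically at most $1+\kappa/r$. Hence $\E e^{\theta\Lambda}\le\E2^{|\mc R|}\le e^{tn}$, and
\[
\P[\Lambda>\lambda]\le e^{tn-\theta\lambda}=e^{-tn}.
\]
Suppose that $(\xi,\mc R)$ has $\Lambda\le\lambda$ and that some resampling gives $F(\xi')\in B$. With the same $\mc R$, the kernel $\Pi$ turns $F(\xi)$ into this word with probability at least $2^{-\Lambda}|\mc Y|^{-r\Lambda}\ge e^{-h/2}$. Averaging over $\mc R$,
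\[
\P[F(\xi')\in B,\ \Lambda\le\lambda\,|\,\xi]\le e^{h/2}\,\Pi(F(\xi),B).
\]
Let $A_1=\{F\notin B^+\}$ and $A_2=\{F\in B\}$. The left side of \eqref{eq:rhc} is at most $e^{-tn}+e^{-h/2}\le2e^{-tn}$. Raising to the power $t/2$ bounds the product of the two probabilities by $2e^{-t^2n/2}$. This is the claim, with $c_0=\theta^2/(32b^2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:conc}]
Let $C_n$ be the maximum mutual information in \eqref{eq:cap}. We first show that $C_n\le nC+K$. Couple the runs from two initial states through the block representation. Each output word is determined by the other and by its own first $\min\{\kappa,n\}$ symbols. Coding that prefix with $\varphi$ shows that its entropy is at most $\log2+(r/\delta)\log(2|\mc Y|)$. So changing the initial state changes the mutual information by at most a constant.

Now send independent blocks of length $n$, each with the law attaining $C_n$. The total mutual information is at least the sum of the mutual informations of the blocks. The state at the start of a block is independent of that block's input, and conditioning on it adds at most $\log|\mc S|$. Each block thus contributes at least $C_n-K$, which proves $C_n\le nC+K$.

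For each $s$, the optimal output law of the $n$-letter channel from state $s$ has divergence at most $C_n$ from every row of that channel \cite[Thm.~4.5.1]{Gallager}. Let $Q_n$ be the average of these laws. Then $D(p_s(\cdot|x)\|Q_n)\le nC+K$ for all $x$ and $s$.

For a nonzero $f\ge0$ on $\mc Y^n$, define
\[
f^\sharp(y)=\max_{y'}f(y')(n|\mc Y|)^{-d_H(y,y')},
\]
where $d_H$ is Hamming distance. Then $f^\sharp\ge f$ and $\sum f^\sharp\le e\sum f$. Also $\log f^\sharp$ is Lipschitz with constant $\log(n|\mc Y|)$. Put $q_n=Q_n^\sharp/e$ and
\[
j_n^0=\log\frac{\pb(\cdot|x)^\sharp(Y^n)}{q_n(Y^n)}.
\]
By \eqref{eq:gibbs}, for a suitable $K_4$,
\[
\E_{x,s}[j_n^0]\le\log(e|\mc S|)+D(p_s(\cdot|x)\|Q_n)+1\le nC+K_4.
\]
Obtain $j_n$ by adding to $j_n^0$ the nonnegative constant that makes the mean equal to $nC+K_4$.

Changing one $\xi_i$ changes at most $r(1+1/\delta)$ outputs on average over the later blocks. The Doob martingale of $j_n$ with respect to $\xi_1,\dots,\xi_{\lceil n/r\rceil}$ therefore has increments bounded by $2r(1+1/\delta)\log(n|\mc Y|)$. Azuma's inequality gives the tail bound.
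\end{IEEEproof}

\end{document}
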